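# The Denoising Loss Bounds the Cost of Conditional Diffusion Sampling from Random Nonlinear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) samples the conditionals of a diffusion model exactly as the number of particles grows, but the number required is hard to predict. We bound it in terms of the denoising loss. The prior is any distribution on the unit sphere in $\mathbb R^d$, and the model has inverse-polynomial mean squared error and step size. We observe $n$ noisy Gaussian random projections of a draw from the prior through a regular scalar channel, such as one-bit or logistic measurement. We construct twisting functions with which SMC samples the slightly smoothed posterior to expected total variation error $\delta$. It uses $\exp(O(J+\log^2(nd/\delta)))$ network calls, provided $\log(nd/\delta)$ is at most a small multiple of $\sqrt n$. Here $J$ measures how far the loss falls faster than a critical slope.

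For log-concave channels the cost is quasi-polynomial if the loss has sub-Gaussian fluctuations of order $n^{-1/2}$ around a curve whose noise-prediction form is nondecreasing in the signal-to-noise ratio. Conversely, every continuous loss curve that violates this monotonicity is followed arbitrarily closely by priors on which black-box sampling for some linear problem takes exponentially many calls.

## 1 Introduction

Conditional sampling turns a generative model into a tool for inference. Given a prior on $x$ and a likelihood for an observation $y$, one wants draws of $x$ given $y$, preferably without training a new model.

The Twisted Diffusion Sampler of Wu et al. [1] does this by simulating weighted trajectories of an unconditional diffusion model. It allows nonlinear likelihoods and is exact in the limit of many particles. Its authors leave two questions open: how many particles a problem needs, and how to choose the twisting functions that steer them.

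No answer can be favorable for all problems, since posterior sampling is intractable in the worst case under cryptographic assumptions [2]. Existing efficiency guarantees rely on structure such as log-concavity, independent coordinates or a special quadratic likelihood. For a learned prior, such structure is seldom available. What training does expose is the denoising loss at each noise level.

This paper shows that the loss is enough when the likelihood acts through Gaussian random projections and $y$ is generated from the prior. The relevant feature is a *cliff*, a range of noise levels over which the loss drops too quickly.

Our contributions are as follows.

(i) We construct twisting functions by message passing that have mean one for any network.

(ii) For every prior on the sphere, every regular channel and an accurate network, we bound the number of particles by a quasi-polynomial times an exponential in the size of the cliffs (Theorem 1). The number of measurements may be proportional to the dimension. We assume no independence, convexity or Lipschitz bound for the prior or its denoiser.

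(iii) For every continuous loss curve, we give an explicit worst-case lower bound for all samplers that see the prior only through a network (Theorem 3).

(iv) We deduce that a continuous loss curve guarantees a vanishing cost exponent, at all measurement rates and for all log-concave channels, exactly when its noise-prediction form is nondecreasing (Section 5).

## 2 Background: diffusion models, measurements and sequential Monte Carlo

**Diffusion models.** Let $x\sim\mu$, a distribution on the unit sphere of $\mathbb R^d$. We index time by the signal-to-noise ratio (SNR) $s$ and set $H_s=sx+B_s$, with $B$ a Brownian motion. Let $\mu_s$ be the law of $x$ given $H_s$, and let $\hat x_s$ be its mean. The *denoising loss* is the random variable
$$\ell_s=|x-\hat x_s|^2 .$$
The corresponding squared error in predicting the standardized noise is $s\ell_s$.

In its own filtration, $H$ satisfies $dH_s=\hat x_s\,ds+dB'_s$ for a Brownian motion $B'$. A *model* consists of a network with values in the unit ball and a grid of step $h$, with $1/h$ an integer. It replaces $\hat x_s$ by $\tilde x_s$, the network's output at the most recent grid point. It runs to an integer time $T$ and returns $H_T/T$. Its error is
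$$\mathcal E=\sup_{s\le T+n^3}\mathbb E|\tilde x_s-\hat x_s|^2,$$
where the expectation is along the true process. Since $\hat x$ is a martingale with $\mathbb E|\hat x_s-\hat x_{s'}|^2\le|s-s'|$, the error is at most $h$ plus the network's largest excess loss on the grid.

**Measurements.** Let $A\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1)$ entries, and fix $\sigma>0$. Draw
$$z\sim\mathcal N(Ax,\sigma^2I_n),\qquad y_i\sim p(\cdot\mid z_i)\ \text{ independently}.$$
The sampler sees $(A,y)$. We call $(\sigma,p)$ the *channel*. We assume $d\ge n$, since otherwise one can append zero coordinates to $x$ and Gaussian columns to $A$.

The channel has a curve of its own. Let $\beta$ be a scalar Brownian motion, let $z=\beta(1+\sigma^2)$, and draw $y\sim p(\cdot\mid z)$. For $q\in[0,1]$ put
$$v(q)=1+\sigma^2-q,\qquad D(q)=\frac{\mathbb E[z\mid y,\beta(q)]-\beta(q)}{v(q)},\qquad F(q)=\mathbb E\,D(q)^2,$$
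and write $\check z(q)=z-\mathbb E[z\mid y,\beta(q)]$.

The process $D$ is the drift of $\beta$ given $y$. It is a martingale with diffusion coefficient $\Gamma=(\operatorname{Var}[z\mid y,\beta(q)]-v)/v^2$. Consequently
$$F'=\mathbb E\,\Gamma^2,\qquad F=-\mathbb E\,\Gamma\le\sigma^{-2},\qquad I(y;\beta(q))=\tfrac12\int_0^qF. \tag{1}$$

We call the channel *regular* if it satisfies two conditions.

- **(R1)** For each $a<1/2$, $\mathbb E[\exp(a\check z(q)^2/v(q))\mid y,\beta(q)]$ is bounded by a constant, uniformly in $q$.
- **(R2)** $\operatorname{Var}[z\mid y]$ is not almost surely equal to $\operatorname{Var}z$.

Condition (R2) says $F'(0)>0$. Since $F'$ is continuous and $F'\ge F^2$, it is then bounded above and below by positive constants.

A channel is *log-concave* if $y$ is not independent of $z$ and each value of $y$ either determines $z$ or has a log-concave likelihood. Linear, one-bit, quantized, clipped and logistic measurements are examples. For these, $\check z$ is conditionally sub-Gaussian with variance proxy $v$. Thus $-1/v\le\Gamma\le0$, which gives
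$$F'\le F/v. \tag{2}$$
This forces $F(0)>0$, so log-concave channels are regular. Condition (R1) also survives adding a uniformly Lipschitz function to the log-likelihood. For instance, phase retrieval with $y=|z|+\text{Laplace noise}$ is regular.

Write $\varphi_v$ for the $\mathcal N(0,v)$ density. For $b\in\mathbb R^n$ define
$$\Omega_q(y,b)=\prod_{i=1}^n\mathbb E\Big[\frac{\varphi_{v(q)}(z-b_i)}{\varphi_{v(0)}(z)}\,\Big|\,y=y_i\Big].$$
This is the density of the $n$ observations given $\beta(q)=b$, relative to their marginal law. The likelihood is $L(x)=\Omega_1(y,Ax)$. We assume the one-dimensional integrals in $D$ and $\Omega$ can be evaluated.

**Sequential Monte Carlo.** Given positive twisting functions $\psi_t$, SMC alternates three steps: resample, advance the model, and weight by $\psi_t/\psi_{t-1}$. The optimal twist is
$$Z_t=\int L\,d\mu_t .$$
It is not directly computable, and [1] substitutes the likelihood at the denoised point.

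## 3 Twisting by message passing

### 3.1 Cliffs in the denoising loss

Heuristically, given an estimate of $x$ with squared error $\ell$, the measurements supply a Gaussian observation of $x$ with SNR $nF(1-\ell)$. Denoising that observation gives a new estimate. The stability of this feedback depends on the slope of
$$\tau_s=nF\big((1-\ell_s)_+\big).$$
For linear measurements and $\ell_s\le1$, this is $\tau_s=n/(\sigma^2+\ell_s)$.

Fix $\eta\in(0,1)$, $\kappa\ge1$ and any measurable $s_*=s_*(x)\in[0,\infty)$. For $s\le s'$ define
$$\Delta(s,s')=\begin{cases}(s+\eta n-\tau_s)_+,& s<s_*,\\[2pt] \big(\tau_{s'}-\tau_s-(1-\eta)(s'-s)\big)_+,& s\ge s_*.\end{cases}$$
So $\Delta$ vanishes if the measurements supply more than the current SNR below $s_*$, and $\tau$ has slope at most $1-\eta$ above it. The *cliff size* is
$$J=\sup_{0\le s\le s'}\ \kappa\log\mathbb E\exp\frac{\Delta(s,s')^2}{\kappa n}.$$
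It depends on the prior only through the loss and the choice of $s_*$. Taking $s_*=0$ gives $J\le n/\sigma^4$ for every prior.

### 3.2 The twisting functions

Set $k=\lceil2/(\eta\sigma^2)\rceil+\lceil\eta^{-1}\log n\rceil$. We run $k$ rounds of message passing. The right step sizes depend on the unknown $(x,z)$, so we average over all of them.

Let $\Theta$ be the set of sequences $\theta=(c_j,\gamma_j)_{j\le k}$ with $c_j\in n^{-2}\mathbb Z$, $\sum_jc_j^2\le1$ and $\gamma_j\in\mathbb Z\cap[-n,n]$. For a particle at $H_t$, put
$$q_j=\sum_{i\le j}c_i^2,\qquad v_j=v(q_j),\qquad s_j=t+\sum_{i\le j}\gamma_i^2 .$$
Start from $\bar H_t=H_t$, zero vectors $b_0,p_0,\beta_0$, and zero subspaces $V_0\subset\mathbb R^d$ and $U_0\subset\mathbb R^n$. Round $j$ uses fresh standard Gaussian vectors $\zeta_j,\zeta_j'$ and has four steps. Unit vectors are chosen by a fixed measurable rule.

1. Choose a unit vector $e_j\perp V_{j-1}$ so that $V_j=V_{j-1}+\mathbb Re_j$ contains the network's output at $\bar H_{s_{j-1}}$. Set $b_j=b_{j-1}+c_je_j$.
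2. Set $r_j=P_{U_{j-1}^\perp}Ae_j+P_{U_{j-1}}\zeta'_j+c_jp_{j-1}$ and $\beta_j=\beta_{j-1}+c_jr_j$.
3. Let $D_j\in\mathbb R^n$ be $D(q_j)$ evaluated coordinatewise at $(y,\beta_j)$. Choose a unit vector $f_j\perp U_{j-1}$ so that $U_j=U_{j-1}+\mathbb Rf_j$ contains $D_j$. Set $p_j=p_{j-1}+\gamma_jf_j$.
4. Set $\xi_j=P_{V_j^\perp}A^\top f_j+P_{V_j}\zeta_j+\gamma_jb_j$ and $\bar H_{s_j}=\bar H_{s_{j-1}}+\gamma_j\xi_j$. Interpolate $\bar H$ on $[s_{j-1},s_j]$ by a Brownian bridge.

Let $b(s)=b_j$ on $[s_{j-1},s_j)$, and evaluate $\tilde x_s$ along $\bar H$. Define
$$\begin{aligned}\psi_\theta={}&\Omega_{q_k}(y,\beta_k)\exp\Big(\sum_j\big[\tfrac12c_j^2|p_{j-1}|^2-c_j\langle p_{j-1},r_j\rangle\big]\Big)\\&\times\exp\Big(\int_t^{s_k}\langle\tilde x_s-b(s),\,d\bar H_s-b(s)\,ds\rangle-\tfrac12\int_t^{s_k}|\tilde x_s-b(s)|^2ds\Big).\end{aligned}\tag{3}$$
The integrals are finite sums over the grid. The twisting functions are
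$$\psi_t=\frac1{|\Theta|}\sum_{\theta\in\Theta}\psi_\theta\quad(0<t<T),\qquad\psi_T=L(H_T/T),$$
and $\psi_0$ is any positive constant.

**Algorithm 1.**

1. Start $K$ equally weighted particles at $H_0=0$.
2. For $t=1,\dots,T$: resample multinomially, advance each particle to time $t$ with the unconditional model, compute and store $\psi_t$, and assign weight $\psi_t/\psi_{t-1}$.
3. Select one particle according to the weights and return its $H_T/T$.

### 3.3 How many particles suffice

Fix $\delta\in(0,1/2)$. Let $\Lambda=\log(nd/\delta)$ and $T=\lceil100nd/(\sigma\delta)^2\rceil$.

**Theorem 1.** Fix a regular channel, $\eta$ and $\kappa$. There are constants $C_0$, depending on the channel and $\eta$, and $C$, depending also on $\kappa$, with the following property. Let $\mu$ be any prior on the unit sphere, with cliff size $J$. Suppose that
$$\Lambda\le\sqrt n/C,\qquad\mathcal E\le e^{-C\Lambda},\qquad K\ge\exp(C_0J+C\Lambda^2).$$
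Then the law $\pi_K$ of the output of Algorithm 1 satisfies
$$\mathbb E_{A,y}\,\mathrm{TV}\big(\pi_K,\ \mu(\cdot\mid A,y)*\mathcal N(0,I/T)\big)\le\delta .$$
The same bound holds with the model's own conditional distribution as the target. The algorithm makes at most $Ke^{C\Lambda^2}/h$ network calls.

An inverse-polynomial step $h$ is compatible with the condition on $\mathcal E$. The cost is then quasi-polynomial whenever $J$ is polylogarithmic.

Appendix A gives the proof. Each $\psi_t$ has mean one, so we need only show that it rarely underestimates $Z_t$ badly. For the right $\theta$, the path $\bar H$ behaves like a true diffusion path of $x$, so the loss controls the iteration. A maximum principle then bounds the information in the unread part of $A$ by the decrease of the loss beyond $s_k$.

## 4 Related work

**Guarantees for diffusion priors.** Strasman et al. [3] bound the particle error and kernel bias of SMC guidance. Bruna and Han [4] and Moitra, Risteski and Rohatgi [5] identify tractable quadratic likelihoods and rewards. Xun, Gupta and Price [6] obtain total variation guarantees for linear measurements under global or local log-concavity, with $L^4$-accurate scores. Their measurement matrix is arbitrary, whereas ours is random.

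**Samplers for random models.** El Alaoui, Montanari and Sellke [7] combined diffusion with message passing. For linear measurements and independent coordinates, Cui, Yu and Liu [8] reach the message passing threshold with smoothed KL error $o(d)$. Total variation guarantees are known for particular models, including Bernoulli–Gaussian regression [9] and the Sherrington–Kirkpatrick model [10, 11]. Ghio et al. [12] argued that first-order phase transitions obstruct diffusion samplers. The cliff size is a finite-dimensional version of that obstruction for an arbitrary prior.

**Techniques.** Our iteration is an orthogonalized form of generalized and denoiser-based approximate message passing [13, 14, 15]. Conditioning a partition function on such an iteration is Bolthausen's idea [16]. Lemma 6 is inspired by Mourrat's Hamilton–Jacobi method [17], which we apply to a fractional moment to avoid assuming concentration. Lemma 4 adapts the conditional SMC analysis of [18, 19]. The potential in Section 5 corresponds to the replica-symmetric potential of [20]. The hard priors draw on tree codes [21] and the continuous random energy model [22].

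## 5 Which loss curves make conditioning tractable

A *loss curve* is a continuous nonincreasing function $m:[0,\infty)\to[0,1]$ with $m(0)=1$ and $m(\infty)=0$. A sequence of priors indexed by $N$ *follows $m$ within $\varepsilon$* if, for some $c>0$ and all large $N$,
$$\sup_{u\ge0}\ \mathbb P\big(|\ell_{Nu}-m(u)|>\varepsilon\big)\le e^{-cN}.$$
The noise-prediction form of the curve is $u\,m(u)$. For such sequences we take $n=\lfloor\varrho N\rfloor$, with a fixed rate $\varrho>0$.

### 5.1 Monotone noise-prediction loss

**Corollary 2.** For every log-concave channel there are constants $\eta$ and $C_1$ with the following properties.

(a) Let $\bar\ell:[0,\infty)\to[0,1]$ be continuous and nonincreasing, with $s\bar\ell(s)$ nondecreasing. It may depend measurably on $x$. If $\sup_s\mathbb E\exp(c_1n(\ell_s-\bar\ell(s))^2)\le2$ for a constant $c_1>0$, then $J=O(1)$ for a suitable constant $\kappa$. Under the other hypotheses of Theorem 1, $e^{O(\Lambda^2)}$ particles suffice.

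(b) If the priors follow $m$ within $\varepsilon$ and $u\,m(u)$ is nondecreasing, then $J\le C_1\varepsilon^2n+O(1)$ for a suitable constant $\kappa$, at every rate $\varrho$.

### 5.2 A lower bound for every curve

Write $q(u)=1-m(u)$ and define
$$\Phi(u)=\tfrac12\int_0^u\big(\varrho F(q(u'))-u'\big)\,dq(u'),\qquad\mathsf B=\sup_{u\le u'\le u''}\big[\min\{\Phi(u),\Phi(u'')\}-\Phi(u')\big].$$
Thus $\mathsf B$ is the depth of the deepest valley of $\Phi$. A *black-box sampler* sees $(A,y)$ and may compute without limit, but accesses the prior only through adaptive network calls.

**Theorem 3.** Fix a regular channel, a loss curve $m$, a rate $\varrho$ and $0<\varepsilon<\mathsf B$. Consider any black-box sampler that makes at most $e^{(\mathsf B-\varepsilon)N}$ calls. There are priors in dimension $O(N^3)$ and networks such that:

1. the priors follow $m$ within $\varepsilon$;
2. for some $c>0$, the networks have excess loss at most $e^{-cN}$ at every point of a dyadic grid of mesh at most $e^{-cN}$;
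3. the sampler's expected total variation error tends to one, both for the posterior and for the smoothed posterior of Theorem 1.

If $u\,m(u)$ is not nondecreasing, then $\mathsf B>0$ for the linear channel with some $\sigma$ and $\varrho$.

These results give a dichotomy for accurate networks, polynomial dimension and fixed $\delta$. If $u\,m(u)$ is nondecreasing, the worst-case cost exponent tends to zero with $\varepsilon$, for every rate and log-concave channel. Otherwise it stays bounded away from zero for some linear problem.

## 6 Discussion

For Gaussian random projections, the denoising loss bounds the number of particles, and the monotonicity of its noise-prediction form separates tractable curves from intractable ones.

The results do not cover fixed inpainting masks or observations atypical of the prior. The upper and lower exponents need not agree. In particular, we do not settle the complexity at a fixed rate where the loss has a cliff but $\Phi$ has no valley. Enumerating $\Theta$ makes Algorithm 1 a theoretical construction. We do not know whether its quasi-polynomial overhead can be removed.

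## References

[1] L. Wu, B. Trippe, C. Naesseth, D. Blei, J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. NeurIPS, 2023.

[2] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[3] S. Strasman, G. Cardoso, S. Le Corff, V. Lemaire, A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780.

[4] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

[5] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.

[6] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324.

[7] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS, 2022.

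[8] H. Cui, Z. Yu, J. Liu. Sampling from the random linear model via stochastic localization up to the AMP threshold. arXiv:2407.10763.

[9] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

[10] E. Davies, H. Lee, J. S. Sandhu, J. Shi. Potential Hessian ascent III. arXiv:2605.03718.

[11] H. Lee, J. S. Sandhu, J. Shi. Potential Hessian ascent IV. arXiv:2609.30590.

[12] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.

[13] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.

[14] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. IEEE Trans. Inf. Theory, 2016.

[15] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. Inf. Inference, 2020.

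[16] E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In *Statistical Mechanics of Classical and Disordered Systems*, 2019.

[17] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. Ann. H. Lebesgue, 2021.

[18] C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. JRSS B, 2010.

[19] C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. Bernoulli, 2018.

[20] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.

[21] I. Jacobs, E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. IEEE Trans. Inf. Theory, 1967.

[22] L. Addario-Berry, P. Maillard. The algorithmic hardness threshold for continuous random energy models. Math. Stat. Learn., 2020.

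# Appendix

## A Proof of Theorem 1

Let $P$ be the true joint law, including the auxiliary Gaussians. Let $Q$ make $A$, $(z,y)$, $(x,H)$ and the auxiliary Gaussians independent, with their marginals under $P$. Then
$$\frac{dP}{dQ}=L(x,z):=\prod_i\frac{\varphi_{\sigma^2}(z_i-(Ax)_i)}{\varphi_{v(0)}(z_i)},$$
and averaging over $z$ given $y$ yields $L(x)$.

Set $\epsilon=\delta/(100T^2)$. Constants $c,C,C_0$ may change from line to line, and $C_0$ never depends on $\kappa$. We have $k+\log(1/\epsilon)\le C\Lambda$ and $\log|\Theta|\le C\Lambda^2$.

### A.1 A bound on the particle error

**Lemma 4.** Let $X_0,\dots,X_T$ be a Markov chain with $X_0$ fixed. Let $\psi_t>0$ be a function of $X_t$, with $\psi_0=\mathbb E\psi_T$. Let $\Pi$ be the path law reweighted by $\psi_T/\psi_0$. Suppose $M\ge1$ and $\mathbb E\psi_t\le M\psi_0$ for all $t$. Let $\mathcal G$ be the set of paths on which
$$\mathbb E[\psi_{t'}\mid X_t]\le M\psi_{t-1}\qquad\text{for all }1\le t\le t'\le T.$$
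Then the path selected by SMC has law within $\Pi(\mathcal G^c)+2TM^2/K$ of $\Pi$ in total variation.

*Proof.* Let $\hat Z_t$ be the product of the average weights up to time $t$. We use the following identity from [18, 19]. The selected path has density $\mathbb E[1/\hat Z_T]$ with respect to $\Pi$, where the expectation is over the particle system with one particle frozen to that path.

Freeze a path in $\mathcal G$ and put $a_t=\mathbb E\hat Z_t$, with $a_0=1$. Let $\nu_t$ be the weighted empirical measure, scaled to mass $\hat Z_t$. Let $\mathcal K_tg=\mathbb E[g(X_t)\psi_t/\psi_{t-1}\mid X_{t-1}]$. Separating the frozen particle gives, for $g\ge0$,
$$\mathbb E\nu_t(g)\le\mathbb E\nu_{t-1}(\mathcal K_tg)+\frac{a_{t-1}}K\,\frac{\psi_t\,g(X_t)}{\psi_{t-1}},$$
with the last factor evaluated on the frozen path. Iterating backward from $g=1$ gives
$$a_{t'}\le\frac{\mathbb E\psi_{t'}}{\psi_0}+\frac MK\sum_{t\le t'}a_{t-1}.$$
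We may assume $K\ge2TM$. Induction gives $a_t\le2M$, and hence $a_T\le1+2TM^2/K$. By Jensen's inequality, the density is at least $1-2TM^2/K$ on $\mathcal G$. ∎

### A.2 Decoupling the iteration

Fix $0<t<T$. In A.2–A.4, quantities at SNR $s\ge t$ are evaluated along $\bar H$.

**The law of the transcript.** The iteration reads $AP_V$ and $P_UA$ for adaptively growing subspaces. Under $Q$, rotational invariance shows inductively that the unread block $W=P_{U^\perp}AP_{V^\perp}$ is conditionally standard Gaussian. Given the past, therefore,
$$r_j\sim\mathcal N(c_jp_{j-1},I),\qquad\xi_j\sim\mathcal N(\gamma_jb_j,I).$$
The first line of (3) changes the law of $(\beta_j)$ to that of $(\beta(q_j))$ given $y$. The second changes the law of $\bar H$ to that of the model. Hence
$$\mathbb E_Q[\psi_t\mid H_t]=1. \tag{4}$$

Under $P$, condition also on $(x,z)$, and write $w=P_{V^\perp}x$ and $v^*=\sigma^2+|w|^2$. Multiplying by $L(x,z)$ and completing the square shows that $W$ is Gaussian. Its rows, in an orthonormal basis of $U^\perp$, are independent, and it has
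$$\text{mean }\ \frac{P_{U^\perp}(z-AP_Vx)\,w^\top}{v^*},\qquad\text{row covariance }\ P_{V^\perp}-\frac{ww^\top}{v^*}. \tag{5}$$

**Correct step sizes.** Put $R_j=(z-\beta_j)/v_j$. Call $\theta$ *correct* for $(x,z)$ if, for every $j$, the values $c_j$ and $\gamma_j$ are $\langle x,e_j\rangle$ and $\langle R_j,f_j\rangle$ rounded toward zero to $n^{-2}\mathbb Z$ and $\mathbb Z$ respectively. This determines one sequence recursively. For that sequence, $u=x-b_k$ satisfies $|u|^2\le1-q_k$.

**The decoupled law.** Define $\tilde P_\theta$ as follows. Draw $(x,H_t)$ and $(z,y)$ independently from their marginals. Then draw
$$r_j\sim\mathcal N\big(c_jR_{j-1},\ (v_j/v_{j-1})I\big),\qquad\xi_j\sim\mathcal N(\gamma_jx,I).$$
Put $\check z_j=z-\beta_j-v_jD_j$. Let the final $W$ be the $(U_k^\perp,V_k^\perp)$ block of a matrix with independent rows
$$\mathcal N\big(\check z_{k,i}\,u/v_k,\ I-uu^\top/v_k\big). \tag{6}$$
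If $|u|^2>1-q_k$, use standard Gaussian rows instead.

Under $\tilde P_\theta$, the path $\bar H$ is a true diffusion path of $x$. Independently, the coordinates of $(z,y,(\beta_j))$ are independent copies of the scalar process of Section 2.

Let $\tilde L_\theta(x,z)=d\tilde P_\theta/dQ$. Let $\psi_\theta^*$ be (3) with $\hat x$ in place of $\tilde x$. It is the density of $\tilde P_\theta$ after $x$, $z$ and $W$ are integrated out.

Call $\theta\in\Theta$ *good* for $(x,z)$ if it is correct and satisfies:

- **(G1)** $L(x,z)\le e^{C\Lambda}\tilde L_\theta(x,z)$;
- **(G2)** $|s_j-t-nF(q_j)|\le C\sqrt n\,\Lambda$ for $1\le j\le k$;
- **(G3)** $|\tilde x_{s_j}-\hat x_{s_j}|\le n^{-1/2}$ for $0\le j\le k$, and $\psi_\theta\ge\psi_\theta^*/e$.

**Lemma 5.** With $P$-probability at least $1-\epsilon/2$, the correct sequence is good.

*Proof.* **Condition (G1).** Condition on $(x,z)$ and run the iteration with the correct step sizes.

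Consider Gaussian laws $G=\mathcal N(a,S)$ and $G'=\mathcal N(a',S')$ whose covariance spectra lie in $[\sigma^2/v(0),1]$. The formula for their Rényi divergence gives, for small $c>0$,
$$\mathbb E_G(dG/dG')^c\le\exp\big(C|a-a'|^2+C\|S-S'\|_F^2\big).$$
Apply this to the successive conditional laws of $r_1,\xi_1,\dots,r_k,\xi_k,W$. Let $\mathcal D$ be the sum of the squared discrepancies in their means and covariances. Markov's inequality for the resulting supermartingale gives $\log(L/\tilde L_\theta)\le C(\mathcal D+\Lambda)$ outside probability $\epsilon/10$. We show that $\mathcal D\le C\Lambda$.

Since $v_jR_j=v_{j-1}R_{j-1}-c_jr_j$, the vector $E_j=P_{U_j}R_j-p_j$ satisfies
$$v_jE_j=v_{j-1}E_{j-1}-c_jP_{U_{j-1}}\zeta_j'+v_j\iota_jf_j,\qquad|\iota_j|\le1 .$$
Because $\sum c_j^2\le1$, the accumulated Gaussian terms form a 1-sub-Gaussian vector in the coordinates $f_1,\dots,f_k$. So, outside probability $\epsilon/10$,
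$$\max_j|E_j|^2\le C\Lambda. \tag{7}$$
Outside a further probability $\epsilon/10$, we have $|R_0|\le C\sqrt n$, and each $r_j$ is within $2\sqrt n$ of its conditional mean.

Suppose $|R_i|,|r_i|\le n$ for $i\le j$. As $r_i-Ae_i\in U_{i-1}$, the rounding precision gives
$$\big|P_{U_{j-1}^\perp}(z-AP_{V_j}x-v_jR_j)\big|\le k/n,\qquad|v_j^*-v_j|\le2k/n^2 .$$
By (5), the conditional mean of $r_{j+1}$ is then within $|c_{j+1}||E_j|+Ck/n$ of $c_{j+1}R_j$. Also
$$R_{j+1}-R_j=-\frac{c_{j+1}}{v_{j+1}}(r_{j+1}-c_{j+1}R_j).$$
Induction gives $|R_j|,|r_j|\le Ck\sqrt n\le n$ throughout. In particular the correct sequence lies in $\Theta$.

By (5), the contributions to $\mathcal D$ are now as follows. Each $r_j$ contributes at most $C(c_j^2\Lambda+kc_j^4+1)$. Each $\xi_j$ contributes at most $C$. The block $W$ contributes at most $C$, because $D_k\in U_k$ implies $P_{U_k^\perp}\check z_k=v_kP_{U_k^\perp}R_k$. The total is at most $C\Lambda$.

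By (G1), for any events $\mathcal A_\theta$,
$$P(\text{some }\theta\text{ is correct, with (G1) and }\mathcal A_\theta)\le e^{C\Lambda}\sum_\theta\tilde P_\theta(\theta\text{ is correct},\ \mathcal A_\theta). \tag{8}$$

**Condition (G2).** Since $D_j\in U_j$,
$$|P_{U_j}R_j|^2=\big(|D_j|^2+2\langle D_j,\check z_j\rangle/v_j\big)+|P_{U_j}\check z_j|^2/v_j^2 .$$
Under $\tilde P_\theta$, the bracket is a sum of $n$ independent sub-exponential variables of mean $F(q_j)$. Given $(y,\beta_1,\dots,\beta_j)$, the space $U_j$ is fixed, and $\check z_j$ has independent centered sub-Gaussian coordinates by (R1).

Fix any constant $C'$. Bernstein's inequality and $\Lambda\le\sqrt n$ show that $|P_{U_j}R_j|^2$ is within $C\sqrt n\Lambda$ of $nF(q_j)$, outside probability $e^{-C'\Lambda^2}$. Now use (8), (7) and $s_j-t=|p_j|^2$. For large $C'$, this costs probability at most $\epsilon/10$.

**Condition (G3).** The pairs $(x,\bar H)$ and $(z,y,\beta)$ can be realized for all $\theta$ on one probability space. At most one $\theta$ is correct there. We have
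$$\log\frac{\psi_\theta}{\psi_\theta^*}=\int_t^{s_k}\langle\tilde x_s-\hat x_s,dB'_s\rangle-\frac12\int_t^{s_k}|\tilde x_s-\hat x_s|^2ds,$$
and every $s_j$ is an integer in $[t,t+n^3]$. By the inequalities of Markov and Doob, the sum in (8) for failure of (G3) is at most $Cn^4\mathcal E$. The hypothesis on $\mathcal E$ makes the resulting probability at most $\epsilon/10$. ∎

### A.3 Comparing the unread block with a Gaussian observation

Fix $q\in[0,1]$ and $v=v(q)$. A *row* consists of a copy of $(y,\beta(q))$ and an independent $g\sim\mathcal N(0,I_d)$. For $|u|^2\le1-q$, let $\chi_u$ be the density at $g$ of $\mathcal N(\check zu/v,\,I-uu^\top/v)$ relative to $\mathcal N(0,I)$, averaged over $\check z$ given $(y,\beta(q))$.

Let $\nu$ be a random sub-probability measure on $\{|u|^2\le1-q\}$. With independent rows and an independent Brownian motion $B$, set
$$S_{j,\lambda}=\int\prod_{i\le j}\chi_u^{(i)}\ e^{\langle B_\lambda,u\rangle-\lambda|u|^2/2}\,\nu(du).$$
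Extend $F$ affinely beyond 1 so that it remains $C^1$, and define
$$\phi(\rho)=\tfrac12\int_0^\rho\big(F(q+\rho')-F(q)\big)d\rho',\qquad\Psi_r(\lambda)=\max_{\rho\ge0}\{\lambda\rho/2-r\phi(\rho)\}.$$
Then $c\le\phi''\le C$, uniformly in $q$. Let $r_0=n/(1-\eta)$. Choose $\varepsilon_0\in(0,1)$, independent of $q$, so that $\phi((1+\varepsilon_0)\rho)\le(1+\eta)\phi(\rho)$ for all $\rho\ge0$.

**Lemma 6.** For each sufficiently small $\alpha>0$ there is $C_\alpha$, independent of $n,d,q$ and $\nu$, such that
$$\mathbb E\,S_{n,0}^{1+\alpha}\le C_\alpha\sup_{\lambda\ge0}\ e^{-\alpha(1+\varepsilon_0)\Psi_{r_0}(\lambda)}\,\mathbb E\,S_{0,\lambda}^{1+\alpha}.$$

*Proof.* **One row.** Mehler's expansion gives $\mathbb E\chi_u\chi_{u'}=\mathsf k(\langle u,u'\rangle)$, where
$$\mathsf k(r)=\sum_{l\ge0}\frac{(r/v)^l}{l!}\,\mathbb E\Big(\mathbb E\big[\mathrm{He}_l(\check z/\sqrt v)\mid y,\beta(q)\big]\Big)^2 .$$
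The constant term is 1, and the linear term vanishes because $\check z$ is centered. For $0<a<1$, Jensen's inequality and Mehler's formula give
$$\mathsf k(av)\le(1-a^2)^{-1/2}\,\mathbb E\exp\frac{a\check z^2}{(1+a)v},$$
which is bounded by (R1). Since $(1-q)/v\le1/(1+\sigma^2)$, the derivative $\mathsf k''$ is uniformly bounded on $|r|\le1-q$.

Take a probability measure on $u$ with mean $\bar u$ and covariance $\Sigma$. Put $\rho=|\bar u|^2$, and let $\bar\chi$ be the average of $\chi_u$. For independent draws $u,u'$, both $\langle u,u'\rangle$ and $\langle u,\bar u\rangle$ have mean $\rho$ and variance at most $\|\Sigma\|_F^2+2\rho\|\Sigma\|_F$. Taylor expansion of $\mathsf k$ gives
$$\mathbb E(\chi_{\bar u}-1)^2\le C\rho^2,\qquad\mathbb E(\bar\chi-\chi_{\bar u})^2\le C\big(\|\Sigma\|_F^2+\rho\|\Sigma\|_F\big). \tag{9}$$
Under the density $\chi_{\bar u}$, the variable $\langle g,\bar u\rangle$ has the conditional law of $\beta(q+\rho)-\beta(q)-\rho D(q)$. By (1),
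$$\mathbb E\,\chi_{\bar u}\log\chi_{\bar u}=\tfrac12\int_q^{q+\rho}F-\tfrac12\rho F(q)=\phi(\rho).$$

Let $\omega(f)=f^{1+\alpha}-1-(1+\alpha)(f-1)$. Then $|\omega'(f)|\le2|f-1|$. Comparing second derivatives also gives
$$\omega(f)\le\alpha(f\log f-f+1)+\alpha^2(f-1)^2.$$
Therefore
$$\mathbb E\bar\chi^{1+\alpha}-1\le\alpha\phi(\rho)+C\alpha^2\rho^2+2\|\chi_{\bar u}-1\|_2\|\bar\chi-\chi_{\bar u}\|_2+2\|\bar\chi-\chi_{\bar u}\|_2^2 .$$
By (9), Young's inequality and $\phi(\rho)\ge c\rho^2$, for small $\alpha$,
$$\mathbb E\bar\chi^{1+\alpha}-1\le\alpha(1+\varepsilon_0)\phi(\rho)+C_\alpha\|\Sigma\|_F^2. \tag{10}$$

**A differential inequality.** Assume $\nu$ is not almost surely zero. Let the number of rows be Poisson with mean $\vartheta$, write $S$ for the resulting integral, and set
$$\mathcal F(\vartheta,\lambda)=\log\mathbb ES^{1+\alpha}.$$
Let $\bar u,\Sigma,\rho$ now refer to the normalized integrand of $S$. Let $\mathbb E^*$ denote expectation reweighted by $S^{1+\alpha}$, and put $\alpha'=\alpha(1+\alpha)/2$.

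As $\lambda$ varies, $dS=S\langle\bar u,dB\rangle$ and $d\bar u=\Sigma(dB-\bar u\,d\lambda)$. Itô's formula gives
$$\mathcal F_\lambda=\alpha'\,\mathbb E^*\rho,\qquad\mathcal F_{\lambda\lambda}=\alpha'^2\operatorname{Var}^*\rho+\alpha'\,\mathbb E^*\big[\|\Sigma\|_F^2+2\alpha\,\bar u^\top\Sigma\bar u\big].$$
The derivative $\mathcal F_\vartheta$ is the $\mathbb E^*$-average of the left side of (10). Since $\mathbb E^*\phi(\rho)\le\phi(\mathbb E^*\rho)+C\operatorname{Var}^*\rho$,
$$\mathcal F_\vartheta\le\alpha(1+\varepsilon_0)\,\phi(\mathcal F_\lambda/\alpha')+C_\alpha\mathcal F_{\lambda\lambda}. \tag{11}$$

**Maximum principle.** For $0\le\vartheta\le n$, let $r=r_0-(1+\eta)\vartheta\ge\eta^2n$ and $\mathcal B=\alpha(1+\varepsilon_0)\Psi_r(\lambda)$. If $\tilde\rho$ is the maximizer defining $\Psi_r(\lambda)$, then
$$\mathcal B_\lambda=\tfrac12\alpha(1+\varepsilon_0)\tilde\rho,\qquad\mathcal B_\vartheta=\alpha(1+\varepsilon_0)(1+\eta)\phi(\tilde\rho),\qquad\mathcal B_{\lambda\lambda}\le C/n .$$
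The function $\mathcal F-\mathcal B-C'\vartheta/n$ attains its maximum on $[0,n]\times[0,\infty)$, because $\mathcal F_\lambda$ is bounded and $\mathcal B$ grows quadratically.

At the maximum, $\mathcal F_\lambda=\mathcal B_\lambda$ and $\mathcal F_{\lambda\lambda}\le\mathcal B_{\lambda\lambda}$. This holds even if $\lambda=0$, since there $\mathcal F_\lambda\ge0=\mathcal B_\lambda$. Hence $\mathcal F_\lambda/\alpha'\le(1+\varepsilon_0)\tilde\rho$, and (11) gives $\mathcal F_\vartheta\le\mathcal B_\vartheta+CC_\alpha/n$.

If $C'>CC_\alpha$, the maximum must therefore have $\vartheta=0$. Thus
$$\mathcal F(n,0)\le C'+\sup_\lambda\big(\mathcal F(0,\lambda)-\mathcal B(0,\lambda)\big).$$
Finally, $S_{j,0}$ is a martingale in $j$, and a Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. So $\mathbb ES_{n,0}^{1+\alpha}\le2e^{\mathcal F(n,0)}$. ∎

### A.4 Accuracy of the twisting functions

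**Lemma 7.** For $0<t<T$, we have $P\big(Z_t>e^{C_0J+C\Lambda^2}\psi_t\big)\le\epsilon$.

*Proof.* Fix $\theta$ satisfying (G2), which is a deterministic condition. Write $s=s_k$, $q=q_k$ and $b=b_k$. Let $Z_\theta$ be the integral of $L(x,z)$, against $\mu_t$ and the law of $z$ given $y$, over the pairs for which $\theta$ is good.

Let $G$ be the set of $x$ for which each $c_j$ is the rounding of $\langle x,e_j\rangle$. Take $G$ to be empty if the first part of (G3) fails. This set depends only on $\bar H$ up to time $s$. Let $\nu$ be the image of $\mathbf 1_G\mu_s$ under $x\mapsto x-b$.

**Reduction to Lemma 6.** Under $\psi^*_\theta Q$, the pairs $(y_i,\beta_{k,i})$ are independent copies of $(y,\beta(q))$, independent of $\nu$. Complete $W$ to a standard Gaussian matrix, and use its rows to form $S_{n,0}$. By (G1) and (6),
$$Z_\theta\le e^{C\Lambda}\,\psi_\theta^*\,\bar S,$$
where $\bar S$ is the average of $S_{n,0}$ over the completion. For $M>0$, the inequalities of Markov and Jensen give
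$$P(\theta\text{ is good},\ Z_\theta>M\psi^*_\theta)=\mathbb E_Q[Z_\theta;\,Z_\theta>M\psi^*_\theta]\le M^{-\alpha}e^{C\Lambda}\,\mathbb E\,S_{n,0}^{1+\alpha}. \tag{12}$$

Continue $\bar H$ past $s$ as a true diffusion path of $x$. Let $Y_\lambda$ be the density of its next $\lambda$ units, given the observed past, relative to Brownian motion with drift $b$. This is $S_{0,\lambda}$ without the restriction to $G$. A change of measure gives
$$\mathbb E\,S_{0,\lambda}^{1+\alpha}\le\mathbb E\big[\mathbf 1_G(x)\,Y_\lambda^\alpha\big]. \tag{13}$$

**The iteration nearly reaches a fixed point.** Let $\Delta_*=\max_{j<k}\Delta(s_j,s_{j+1})$. We claim that for $x\in G$ and $l\ge0$,
$$\tau_{s+l}\le nF(q)+(1-\eta)l+C\sqrt n\Lambda+C_0\Delta_*+\Delta(s,s+l). \tag{14}$$
Since $\tau\le n/\sigma^2$, we may assume $\Delta_*\le\eta n/4$.

As $\tilde x_{s_j}\in V_{j+1}$, we have $q_{j+1}\ge(1-\ell_{s_j})_+-5n^{-1/2}$. By (G2),
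$$s_{j+1}\ge t+\tau_{s_j}-\mathsf e,\qquad\text{where }\mathsf e=C\sqrt n\Lambda\le\eta n/4 .$$
If $j<k$ and $s_j<s_*$, then $\tau_{s_j}\ge s_j+3\eta n/4$. This implies $s_j<n/\sigma^2$ and $s_{j+1}\ge s_j+\eta n/2$. So $s_j\ge s_*$ once $j\ge2/(\eta\sigma^2)$.

From then on, the deficit $\mathsf d_j=t+\tau_{s_j}-s_j\le n/\sigma^2$ satisfies
$$\mathsf d_{j+1}\le\mathsf d_j-\eta(s_{j+1}-s_j)+\Delta_*\le(1-\eta)\mathsf d_j+\eta\,\mathsf e+\Delta_* .$$
Hence $\mathsf d_k\le\sigma^{-2}+\mathsf e+\Delta_*/\eta$. Condition (G2) and the definition of $\Delta(s,s+l)$ now give (14).

**The remaining information.** Set
$$X=\frac12\int_0^\lambda\big(|x-b|^2-\ell_{s+l}\big)dl,\qquad\bar\Delta=\frac1\lambda\int_0^\lambda\Delta(s,s+l)\,dl .$$
On $G$ we have $|x-b|^2\le1-q$. The number $\rho=2\Psi_{r_0}'(l)$ solves $n(F(q+\rho)-F(q))=(1-\eta)l$. Since $F'\ge c$, (14) gives
$$X\le\Psi_{r_0}(\lambda)+\frac\lambda n\big(C\sqrt n\Lambda+C_0\Delta_*+C_0\bar\Delta\big).$$
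Put $\varepsilon_1=\varepsilon_0/3$. Using $\Psi_{r_0}(\lambda)\ge c\lambda^2/n$ and Young's inequality,
$$(1+\varepsilon_1)X\le(1+\varepsilon_0)\Psi_{r_0}(\lambda)+C\Lambda^2+C_0(\Delta_*^2+\bar\Delta^2)/n. \tag{15}$$

Let $\mathcal M$ and $\mathcal M'$ be the integrals of $\hat x-b$ over $[s,s+\lambda]$ against $B$ and $B'$. Let $\mathcal Q$ be their common quadratic variation. Girsanov's formula, written in the two filtrations, gives
$$\log Y_\lambda=X+\mathcal M=\mathcal M'+\mathcal Q/2.$$
Thus $\log Y_\lambda=(1+\varepsilon_1)X+\mathcal R$, where $\mathcal R=(1+\varepsilon_1)\mathcal M-\varepsilon_1\mathcal M'-\varepsilon_1\mathcal Q/2$.

For $\alpha\le\varepsilon_1/32$ we have $\mathbb Ee^{2\alpha\mathcal R}\le1$. To see this, assign half of the $\mathcal Q$ term to each martingale, apply Cauchy–Schwarz, and use the two exponential supermartingales.

Take $\alpha$ also small relative to $1/(C_0\kappa)$. Jensen's inequality and the definition of $J$ then give
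$$\mathbb E\exp\big(2\alpha C_0(\Delta_*^2+\bar\Delta^2)/n\big)\le(k+1)\,e^{4\alpha C_0J}.$$
Combine this with (13), (15) and Cauchy–Schwarz. Lemma 6 yields $\mathbb ES_{n,0}^{1+\alpha}\le e^{\alpha C_0J+C\Lambda^2}$.

**Conclusion.** Take $M=e^{C_0J+C\Lambda^2}$ with $C$ large. The probabilities in (12) then sum over $\theta$ to at most $\epsilon/4$.

Given $H_t$, $(A,y)$ and the auxiliary Gaussians, $\theta$ is good with probability $Z_\theta/Z_t$. So the probability that a good $\theta$ has $Z_\theta<\epsilon Z_t/(4|\Theta|)$ is at most $\epsilon/4$. By Lemma 5, with probability at least $1-\epsilon$ there is a good $\theta$ for which
$$Z_t\le\frac{4|\Theta|}\epsilon Z_\theta\le\frac{4|\Theta|M}\epsilon\,\psi_\theta^*\le\frac{4e|\Theta|^2M}\epsilon\,\psi_t .\qquad∎$$

### A.5 Completing the proof

Let $X_t$ consist of $H_t$ and the auxiliary Gaussians used for $\psi_t$. Let $P^\dagger$ be the joint law in which the model generates the path and $y$ is measured from $H_T/T$. By Girsanov's theorem, data processing and Pinsker's inequality, the laws of $(X,A,y)$ satisfy
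$$\mathrm{TV}(P,P^\dagger)\le\tfrac12\sqrt{T\mathcal E+nd/(\sigma^2T)}\le\delta/10 .$$
Write $\mathbb E^{\rm m}$ for expectation over the unconditional model, with $(A,y)$ fixed. Take $\psi_0=\mathbb E^{\rm m}\psi_T$, which does not affect the algorithm. We use three moment bounds.

1. For $0\le t\le t'$ and $t'\ge1$, $\mathbb E_P\big[\mathbb E^{\rm m}[\psi_{t'}\mid X_t]/Z_t\big]=1$. Indeed, $Z_t$ is the density of $(X_t,A,y)$ with respect to $Q$, and (4) holds also at time $T$.
2. Similarly, $\mathbb E_{P^\dagger}[Z_0/\psi_0]=1$.
3. $\mathbb E_P[Z_t/Z_{t-1}]\le e^4$. The ratio is the density of the increment $\xi=H_t-H_{t-1}$ given $(H_{t-1},A,y)$, relative to its law given $H_{t-1}$. By convexity, its expectation can only increase if we reveal $x$. By Jensen's inequality, the resulting ratio is at most $e^{\langle\xi,x-\hat x_{t-1}\rangle}$, with $\xi\sim\mathcal N(x,I)$.

Apply Markov's inequality at level $\epsilon$ to each bound, and apply Lemma 7 at each time. There are at most $7T^2$ exceptional events. Outside them, the hypothesis of Lemma 4 holds and the path lies in $\mathcal G$, with $M=e^{C_0J+C\Lambda^2}$.

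Their total $P^\dagger$-probability is at most $7T^2\epsilon+\delta/10\le\delta/5$. For the stated $K$, Lemma 4 bounds the expected error under $P^\dagger$ by $3\delta/10$. Drawing the data from $P$ adds at most $\delta/10$. Changing the target to the conditional law under $P$ adds at most $\delta/5$. That conditional law of $H_T/T$ is $\mu(\cdot\mid A,y)*\mathcal N(0,I/T)$.

Each twist uses $O(|\Theta|n^3/h)$ network calls, which gives the stated cost. ∎

## B Proof of Corollary 2

The monotonicity assumptions make $\bar\ell$ locally Lipschitz on $(0,\infty)$, with $|\bar\ell'|\le\bar\ell/s$. Put $\bar\tau(s)=nF(1-\bar\ell(s))$ and $a=(1+\sigma^2)^{-1/2}$. By (2), almost everywhere,
$$\bar\t'(s)\le\frac{\bar\ell}{\sigma^2+\bar\ell}\cdot\frac{\bar\tau(s)}s\le a^2\,\frac{\bar\tau(s)}s ,\qquad\text{where }\bar\t'=d\bar\tau/ds.$$
So $\bar\tau(s)/s$ decreases strictly from infinity to zero. Let $s_*$ be the point where it equals $1/a$.

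Above $s_*$, the slope of $\bar\tau$ is at most $a$. Below $s_*$, we have $\bar\tau(s)-s\ge(1-a)nF(0)$. Take $\eta=(1-a)F(0)$, noting that $0<F(0)<1$. Then
$$\Delta(s,s')\le Cn\big(|\ell_s-\bar\ell(s)|+|\ell_{s'}-\bar\ell(s')|\big).$$
Part (a) follows from Cauchy–Schwarz for large $\kappa$.

For part (b), take $\bar\ell(s)=m(s/N)$. Then
$$\mathbb E\,e^{\Delta^2/(\kappa n)}\le e^{C_1\varepsilon^2n/\kappa}+2e^{-cN+Cn/\kappa},$$
and the last term tends to zero for large $\kappa$. ∎

## C Proof of Theorem 3

Notation in this appendix is local. Constants may depend on $m$, $\varepsilon$, $\varrho$ and the channel.

**The priors.** Choose a grid $0=u_0<\dots<u_{\mathsf L}$. Put $q_l=1-m(u_l)$ for $l<\mathsf L$ and $q_{\mathsf L}=1$. Define
$$w_l=q_l-q_{l-1},\qquad I_l=\tfrac12\int_0^{q_l}F,\qquad\Phi_l=\varrho I_l-\tfrac12\sum_{l'\le l}u_{l'}w_{l'} .$$
For a sufficiently long and fine grid, every $w_l\le\varepsilon/10$, and there are indices $i<j<j'<\mathsf L$ with
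$$\min\{\Phi_i,\Phi_{j'}\}-\Phi_j\ge\mathsf B-\varepsilon/2. \tag{16}$$

Split $\mathbb R^d$ into $\mathsf L$ blocks of dimension $d_0=N^3$. Build a tree in which each node at depth $l-1$ has $M_l=\lceil e^{Nu_lw_l/2}\rceil$ children. Give each child an independent label, uniform on the sphere of radius $\sqrt{w_l}$ in block $l$. Levels with $w_l=0$ are trivial and can be ignored.

Let $b(a)$ be the sum of the labels on the path to a node $a$. The prior is the law of $b(a)$ for a uniformly random leaf.

**The network.** At SNR $s$, choose $l\ge1$ with $u_l$ nearest to $s/N$. In blocks before $l$, descend the tree, selecting the child whose label has the largest inner product with $H_s$. In block $l$, return the posterior mean over the children of the selected node, using that block alone. In later blocks, return the posterior mean for the uniform distribution on the sphere.

A call therefore reads the children of at most one node at each depth. We say that it *opens* those nodes.

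**Accuracy and the loss curve.** For $l'<l$, the ratio $s/N$ exceeds $u_{l'}$ by a fixed amount. For any fixed $\iota>0$, the true label has inner product at least $(1-\iota)sw_{l'}$ with $H_s$, outside exponentially small probability. The inner product of any other label is conditionally sub-Gaussian, with variance proxy at most $(1+\iota)(sw_{l'}+s^2w_{l'}^2/d_0)$ outside such a probability. A union bound over $M_{l'}$ labels shows that the descent fails with probability at most $e^{-cN}$.

For $l'>l$, the ratio $s/N$ is below $u_{l'}$ by a fixed amount. We use the standard soft-covering argument. Let $\mathcal L(c,H)$ be the density of that block of $H$ given the label $c$, relative to its marginal under a uniform spherical label.

The corresponding log-density relative to pure noise is distributed as $\mathcal N(sw_{l'}/2,sw_{l'})$. By Markov's inequality, $\log\mathcal L$ exceeds it by $\iota N$ with probability at most $e^{-\iota N}$. So $\mathcal L\le M_{l'}e^{-cN}$ outside exponentially small probability. Truncating at that level and bounding the variance gives
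$$\mathbb E\Big|\frac1{M_{l'}}\sum_{\text{children}}(1,c)\,\mathcal L(c,H)-\mathbb E_c\big[(1,c)\,\mathcal L(c,H)\big]\Big|\le e^{-c'N},$$
where $H$ is drawn from its marginal.

Replace the levels after $l$ by spherical priors, starting from the deepest. Each replacement changes the density of $H_s$, and that density times the posterior mean, by an exponentially small amount in $L^1$. For the resulting prior, the network outputs the exact posterior mean conditional on a correct descent. Its excess loss, averaged over trees, is therefore exponentially small.

A spherical posterior mean has norm at most $|H_s|/d_0$. When $l<\mathsf L$, this is $o(1)$ outside exponentially small probability. The loss thus lies within $o(1)$ of $[1-q_l,\,1-q_l+4w_l]$, and hence within $3\varepsilon/5$ of $m(s/N)$, outside exponentially small probability.

Apply Markov's inequality and a union bound on a dyadic grid of mesh about $e^{-c''N}$ in $[0,e^{c''N}]$, with $c''$ small. Between grid points, use $\mathbb E|\hat x_s-\hat x_{s'}|^2\le|s-s'|$. Beyond the grid's range, let the network project $H_s/s$ onto the unit ball, with mean squared error at most $d/s$. Claims 1 and 2 then hold for a fraction $1-o(1)$ of the trees.

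**Typical nodes.** Call a node $a$ at depth $l$ *typical* if
$$|\log\Omega_{q_l}(y,Ab(a))-nI_l|\le\varepsilon N/10$$
and every label $c$ on its path has $|Ac|^2\le2n$. By (1) and the law of large numbers, all nodes on the true path are typical with probability $1-o(1)$. Call a node at depth $j$ *fertile* if it is typical and has a typical descendant at depth $j'$.

With probability $1-o(1)$, every block of $A$ has singular values $\sqrt{d_0}(1+O(1/N))$. We restrict to this event. A projection of a level-$l$ label onto $n$ dimensions has density proportional to $(1-|\cdot|^2/w_l)^{(d_0-n-2)/2}$. So, on the ball of squared radius $2n$, the density of $Ac$ is at most $C$ times that of $\mathcal N(0,w_lI)$. Averaging over a fresh label gives
$$\mathbb E_c\big[\Omega_{q_l}(y,A(b+c));\ |Ac|^2\le2n\big]\le C\,\Omega_{q_{l-1}}(y,Ab). \tag{17}$$

**Opening a fertile node is unlikely.** Give the sampler the tree down to depth $j$. Suppose it opens at most $\mathsf Q$ nodes at that depth.

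First consider a newly opened typical node off the true path. Its subtree is independent of everything seen so far. By (17), Markov's inequality and a union bound over descendants, it is fertile with probability at most
$$C\prod_{j<l\le j'}M_l\cdot e^{-n(I_{j'}-I_j)+\varepsilon N/5}\le Ce^{-N(\Phi_{j'}-\Phi_j-\varepsilon/5)}.$$

Next consider the true ancestor $a_j$. Replace its subtree by an independent copy. The run is unchanged until it opens $a_j$. In the modified run, the opened nodes depend only on the top of the tree, on $(A,y)$, and on independent randomness.

Compare with the law in which $y$ has density $\Omega_{q_i}(y,Ab(a_i))$, where $a_i$ is the true ancestor at depth $i$. Under this law, $a_j$ is conditionally uniform among the descendants of $a_i$. By (17), the true law restricted to typical paths has relative density at most $Ce^{n(I_j-I_i)+\varepsilon N/5}$. So $a_j$ is opened with probability at most
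$$o(1)+C\mathsf Q\,e^{-N(\Phi_i-\Phi_j-\varepsilon/5)} .$$

Finally, apply the successive decoder to the sampler's output. This opens one more node at each depth, so we take $\mathsf Q=e^{(\mathsf B-\varepsilon)N}+1$. By (16), the output decodes to a fertile node with probability $o(1)$.

A posterior sample has the same joint law with the tree and $(A,y)$ as the true $x$. It decodes to a fertile node with probability $1-o(1)$, and the same holds after smoothing at SNR $T$. The total variation error, averaged over trees, therefore tends to one. Some sequence of trees satisfies all three claims.

**A non-monotone curve has a valley.** Suppose $u_a<u_b$ and $u_am(u_a)>u_bm(u_b)$. For small $\sigma$, the function $g(u)=u(\sigma^2+m(u))$ satisfies $g(u_a)>g(u_b)$. Choose $\varrho$ strictly between these values. For the linear channel, the integrand of $\Phi$ is $(\varrho-g)/(\sigma^2+m)$.

From $u_a$ to the first subsequent point where $g=\varrho$, the integrand is negative. From the last such point before $u_b$ to $u_b$, it is positive. On both intervals $g$ ends lower than it starts, so $m$ drops and $dq$ has positive mass. Thus $\Phi$ strictly decreases over the first interval and strictly increases over the second. Its minimum over $[u_a,u_b]$ lies below both endpoint values, so $\mathsf B>0$. ∎
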